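# Never Re-encoding Costs Θ(T/M): Minimax Regret against Bounded Additive Quantizers with M Codebooks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online additive quantization gives each arriving vector a permanent code of $M$ indices from $\{1,\dots,K\}$ and afterwards updates only the codebooks. We determine how far permanent codes must fall behind an index retrained on all $T$ vectors. Streams lie in the unit ball, are fixed in advance and have known, sufficiently large length. Regret is the expected excess of total squared error.

With the usual additive decoder, every encoder has worst-case regret $\Omega(T)$, with a constant independent of $M$ and $K$. If a checksum of the same $M$ indices selects among polynomially many sets of codebooks, regret $O(T/M)$ is achievable against bounded codebooks, in every dimension. No decoder that sees only the code does better, even with $\log\log K-O(1)$ extra bits per vector. Against unbounded codebooks, a table decoder achieves $O(T\log^2(2B)/M)$ at the same code length $B=M\log K$. The upper bounds are information-theoretic, and their encoders are not efficient.

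**Keywords:** additive quantization, online update, minimax regret, algebraic geometry codes

## 1 INTRODUCTION

Large systems for nearest neighbor search keep a short code in place of each vector. In additive quantization (AQ) [2], the code picks one codeword from each of $M$ codebooks, and their sum approximates the vector. As the database grows, the codebooks go out of date. Retraining repairs them, but it needs the original vectors and rewrites every code.

Online product quantization [3] and online AQ [1] avoid this cost by *freezing* old codes and refitting only the codebooks. The aim of Liu et al. [1] was to close the gap to the retrained index. Their regret bound contains a term proportional to the number of steps at which the online code differs from the best code in hindsight. That number can be of order $T$, so the bound does not say whether the gap can be closed.

This paper determines the gap. Its size depends on how the code is decoded. For streams in the unit ball, in the model of Section 3, the contributions are as follows.

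- **An optimal scheme at equal code length.** Checksum AQ stores exactly $M$ indices per vector and still reconstructs by adding $M$ codewords. Its regret is $O((1+R)T/M)$ against codebooks whose squared diameters sum to at most $R$ (Theorem 1). It stores $\mathrm{poly}(MK)$ codewords, and its encoder takes time exponential in $\mathrm{poly}(MK)$.
- **A lower bound for the format of [1].** With a single set of $M$ codebooks of size $K$, every encoder has regret at least $cT$ on some stream, for an absolute constant $c>0$ (Theorem 2). Better code search and better codebook updates cannot change this.
- **A lower bound for every decoder.** Regret $\Omega(T/M)$ is unavoidable, even with $\log\log K-O(1)$ extra bits (Theorem 3). For each fixed $R\ge2$, the minimax regret at equal code length is therefore $\Theta(T/M)$, uniformly in $M$ and $K$.
- **Unbounded benchmarks.** With a table decoder, the restriction on $R$ can be removed at the price of a factor $O(\log^2(2B))$. With $\log B+O(\log(1/\rho))$ extra bits the regret falls to $\rho T$ (Theorem 4). For fixed $M$ and small fixed $\rho$, this number of bits is optimal up to an additive constant.

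## 2 RELATED WORKS

### 2.1 Quantization for Dynamic Databases

Besides the frozen-code methods [1, 3], there are methods that fetch and re-encode some old vectors, such as DeDrift [4] and CoDEQ [5]. Our question is what can be achieved when no old vector is revisited.

### 2.2 Online Clustering and Coding

With one codebook, frozen codes are the irrevocable cluster labels of Liberty, Sriharsha and Sviridenko [6]. They obtain a logarithmic approximation with polylogarithmically more clusters. Bhaskara and Ruwanpathirana [7] improve the ratio of adaptive sampling to a constant, and Moseley et al. [8] study exactly $k$ labels with a known cost budget. These guarantees give no nontrivial regret when the optimal error is a constant fraction of $T$.

Sublinear regret is known when each point is charged to the quantizer in force on its arrival [9, 10]. That loss differs from the error of a stored database, where one decoder must serve all old codes.

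Several ingredients below are borrowed:

- Algorithm 1 adapts the weight update for online set cover [11].
- Lemma 2 is a variant of cost-preserving random projection [12, 13].
- Carrying a message in a checksum by altering few symbols is Crandall's matrix embedding from steganography [14].
- The change of scale in Theorem 2 and in the first case of Theorem 3 goes back to an example in [6].
- The second case of Theorem 3 uses the Johnson bound argument and locally dense codes [15].
- Lemma 5 uses the Fourier method for small-ball probabilities [16].

## 3 PRELIMINARY

Let $M\ge1$ and $K\ge2$. Logarithms are binary, and implied constants are absolute. A code $(k_1,\dots,k_M)\in[K]^M$ is identified with its index vector $x\in\{0,1\}^{MK}$, which has one 1 in each of $M$ blocks. The rows of $W\in\mathbb R^{MK\times D}$ are the codewords, and the reconstruction is $W^\top x$.

A **stream** $y_1,\dots,y_T$ lies in the unit ball of $\mathbb R^D$ and is fixed in advance. An **encoder** knows $T$, may be randomized, and outputs a permanent code $x_t$ after seeing $y_1,\dots,y_t$. A **decoder** maps codes to vectors and, as in [1], does not see arrival times. We consider three classes.

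- An *additive* decoder outputs $W^\top x$.
- A *checksum* decoder outputs $W_{\mathrm{tag}(x)}^\top x$, with the tag defined in Section 4.3. One reserved code decodes to zero.
- A *table* decoder is an arbitrary function of the code. Here the codes may come from any finite set.

The decoder is fitted by least squares at the end of the stream:
$$\mathrm{Err}=\min_{\mathrm{dec}}\sum_t\|y_t-\mathrm{dec}(x_t)\|^2\le T .$$

The **spread** of $W$ is the sum of the squared diameters of its $M$ codebooks. The retrained benchmark is
$$\mathrm{OPT}_R=\inf_{\mathrm{spread}(W)\le R}\ \sum_t\min_x\|y_t-W^\top x\|^2 ,$$
and the **regret** is $\mathbb E\,\mathrm{Err}-\mathrm{OPT}_R$.

The theorem of [1] also bounds the norm of its benchmark. If all $K^M$ reconstructions lie in the unit ball, then the spread is at most 4. Indeed, choosing a random end of a diameter in each codebook gives a reconstruction of variance $\mathrm{spread}(W)/4$.

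**Table 1: Notations**

| Notation | Definition |
|---|---|
| $M$, $K$ | number and size of the benchmark's codebooks |
| $B=M\log K$ | code length of the benchmark |
| $R$ | bound on the spread, possibly $\infty$ |
| $S$ | number of tags |
| $\bar y_t$ | low-dimensional sketch of $y_t$ |

## 4 CHECKSUM ADDITIVE QUANTIZATION

The encoder grows a small pool of codebook matrices and picks one for each vector. It then chooses a slightly suboptimal code whose checksum names that matrix.

### 4.1 Sketching the Stream

Draw $G\in\mathbb R^{d\times D}$ with independent $N(0,1/d)$ entries, and let $\bar y_t=Gy_t/\max\{1,\|Gy_t\|\}$. The encoder works only with these sketches. The decoder is fitted to the original vectors.

### 4.2 Growing a Pool of Candidates

Let $Z$ be a finite set of candidates, $N\ge1$ an integer and $\rho\in(0,1/2]$. At step $t$ a cost function $\ell_t:Z\to[0,1]$ is revealed. Algorithm 1 then either selects a candidate and pays its cost, or passes and pays 1.

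> **Algorithm 1: Pool**
>
> Set $H=N\log(2|Z|)$ and $\eta=H/(\rho T)$. If $\eta>1$, select a cheapest candidate at every step.
>
> Otherwise set $w(z)=1/|Z|$ and draw independent standard exponential variables $\xi_z$. Call $z$ *open* when $w(z)\ge\rho\,\xi_z$. For $t=1,\dots,T$:
>
> 1. Let $r_t$ be the least $r$ such that $\{z:\ell_t(z)\le r\}$ has weight at least 1.
> 2. If at most $2H/\rho^3$ candidates are open and one of them has $\ell_t(z)\le r_t$, select it. Otherwise pass.
> 3. Multiply every $w(z)$ by $1+\eta\,(r_t-\ell_t(z))_+$.

### 4.3 Carrying the Tag in the Code

Let $M$ exceed a large absolute constant $M_0\ge48$. For smaller $M$, any encoder satisfies Theorem 1.

Take $d=(MK)^4$, $N=1$ and $\rho=1/M$. Let $Z$ consist of the $MK\times d$ matrices whose rows lie in a fixed smallest $M^{-2}$-net of the ball of radius $(MK)^4$. Let $\mathcal N(x)$ be the set of codes that differ from $x$ in exactly 12 indices. The cost of $V\in Z$ is
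$$\ell_t(V)=\min\Big\{1,\ \min_x\ \operatorname*{avg}_{x'\in\mathcal N(x)}\|\bar y_t-V^\top x'\|^2\Big\}.\tag{1}$$

Let $S$ be the smallest prime above $2M^3\log(2|Z|)$. Since $\log|Z|=\Theta(MKd\log(MK))$, we have $K\le S=O((MK)^9)$. Draw $a_0,\dots,a_M$ independently and uniformly modulo $S$, and put
$$\mathrm{tag}(k_1,\dots,k_M)=a_0+\sum_m a_mk_m \bmod S .$$
The tags of distinct codes are uniform and pairwise independent.

> **Algorithm 2: Checksum AQ, step $t$**
>
> 1. Give the costs (1) to Algorithm 1. If it passes, store the reserved code.
> 2. Otherwise it selects some $V$. If $V$ is selected for the first time, assign it the next unused tag.
> 3. Among the non-reserved codes with the tag of $V$, store one minimizing $\|\bar y_t-V^\top x\|^2$. If none has value below 1, store the reserved code.

### 4.4 Complexity Analysis

A vector occupies $B$ bits and is decoded with one checksum and a sum of $M$ codewords. The decoder holds $SMK$ codewords, whatever $T$ is. For each tag, the least-squares fit needs only the running sums of $x_tx_t^\top$ and $x_ty_t^\top$, as in [1], so no old vector is kept.

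The encoder enumerates $Z$, which takes time and space exponential in $\mathrm{poly}(MK)$. We have not optimized exponents or constants, and the scheme is not practical as it stands.

## 5 THEORETICAL RESULTS

### 5.1 Background

All lemmas are proved in Appendix B.

**Lemma 1.** *For any fixed costs, Algorithm 1 selects at most $2N\log(2|Z|)/\rho^3$ distinct candidates. Its expected total cost is at most*
$$\min_{Z^*\subseteq Z,\ 1\le|Z^*|\le N}\ \sum_t\min_{z\in Z^*}\ell_t(z)+3\rho T .$$

Let $Y$ and $\bar Y$ have rows $y_t$ and $\bar y_t$. Once the codes are fixed, the least-squares error is $\|(I-P)Y\|_F^2$ for an orthogonal projection $P$ on $\mathbb R^T$. For a checksum decoder, $P$ is block diagonal with one block of rank at most $MK$ per tag, and a zero block for the reserved code. For a table decoder, it has one block of rank 1 per code.

**Lemma 2.** *Let $P$ range over all orthogonal projections that are block diagonal for some partition of $[T]$ into at most $S$ parts, with blocks of rank at most $\kappa$. Then*
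$$\mathbb E\sup_P\Big|\|(I-P)Y\|_F^2-\|(I-P)\bar Y\|_F^2\Big|=O\Big(T\sqrt{\kappa\log(2S)/d}\Big).$$

The next lemma allows us to prove each lower bound for a single stream length.

**Lemma 3.** *Fix $R$, the set of codes, and the additive or the table decoder. Suppose every encoder has regret at least $\gamma T_0>0$ on some stream of length $T_0$. Then for all sufficiently large $T$, every encoder has regret at least $\gamma T/2$ on some stream of length $T$ in the same dimension.*

### 5.2 Regret Bound

**Theorem 1.** *For all $M,K,D,T,R$ and every stream, checksum AQ satisfies*
$$\mathbb E\,\mathrm{Err}\le\mathrm{OPT}_R+O\big((1+R)\,T/M\big).$$

*Proof.* Since $\mathrm{Err}\le T$, we may assume $M>M_0$ and $R\le M$. Fix $W$ of spread at most $R$, with best codes $x_t^*$ and total error $L^*$. If no reconstruction of $W$ has norm at most 2, then $L^*\ge T$ and we are done. Otherwise, translate the codebooks by vectors summing to zero so that all codewords have norm at most $2+\sqrt R$.

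*Changing 12 indices costs little.* Let $x'$ be uniform in $\mathcal N(x)$, and let $\mu$ be the sum of the codebook means. Then
$$\mathbb E\,W^\top x'=(1-\lambda)W^\top x+\lambda\mu,\qquad \lambda=\frac{12K}{M(K-1)}\le\frac12 .$$
The vector $W^\top(x'-x)$ is a sum of 12 displacements, each of mean square at most $R/M$. Their positions are sampled without replacement, so the expected inner product of two centered displacements is nonpositive. Hence $W^\top x'$ has variance at most $12R/M$.

Choose $W'$ with $W'^\top x=(W^\top x-\lambda\mu)/(1-\lambda)$ for all codes, placing the offset in the first codebook. Its rows have norm $O(M^2)$. Since $W'^\top x'$ has mean $W^\top x$,
$$\operatorname*{avg}_{x'\in\mathcal N(x_t^*)}\|y_t-W'^\top x'\|^2\le\|y_t-W^\top x_t^*\|^2+48R/M.\tag{2}$$

*Some candidate is good.* Applying $G$ preserves the left side of (2) in expectation. By Markov's inequality, all rows of $W'G^\top$ have norm at most $(MK)^4$, except with probability $O(1/M)$. Rounding them to the net moves each reconstruction by at most $1/M$. Also $\mathbb E\|\bar y_t-Gy_t\|=O(d^{-1/2})$.

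The root mean square obeys the triangle inequality, and $u\mapsto\min\{1,u^2\}$ is 2-Lipschitz. Therefore
$$\mathbb E\min_{V\in Z}\sum_t\ell_t(V)\le L^*+O((1+R)T/M).$$
By Lemma 1, the same bound holds for the expected cost of Algorithm 1, and $S$ tags suffice.

*A good code has the right tag.* Condition on $G$ and on the run of Algorithm 1, which are independent of the checksum. Suppose $V$ is selected at step $t$ with cost $\ell<1$. By Markov's inequality, at least a $1/(M+1)$ fraction of the minimizing set $\mathcal N(x)$ in (1) has error at most $\ell+1/M$.

As $|\mathcal N(x)|=\binom M{12}(K-1)^{12}$, there are $\Omega((MK)^{11})$ such non-reserved codes. By Chebyshev's inequality, the probability that none has the tag of $V$ is $O(S/(MK)^{11})=O(1/M)$.

Now decode each tag by its candidate matrix. The error on $\bar y_t$ never exceeds 1, so the expected total error on the sketches is at most $L^*+O((1+R)T/M)$. Least squares can only lower it. Lemma 2, with $\kappa=MK$ and $d=(MK)^4$, transfers the bound to the original vectors at a further cost of $O(T/M)$. ∎

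### 5.3 Lower Bound for the Additive Decoder

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $M,K$ and all sufficiently large $T$. With codes in $[K]^M$ and the additive decoder, every encoder has regret at least $cT$ against $\mathrm{OPT}_1$ on some stream in dimension $M(K-1)$.*

The fitted codewords may be arbitrarily large and may cancel, so a rank count does not suffice. We show that leaving room for future data forces the early codes to have little entropy outside a small set of coordinates.

*Proof.* Put $r=M(K-1)$ and $N=K^M$. Let $v_1=0,v_2,\dots,v_K$ be the vertices of a regular simplex of side 1 in $\mathbb R^{K-1}$, and let
$$y(k)=M^{-1/2}(v_{k_1},\dots,v_{k_M}).$$
These are the reconstructions of a quantizer of spread 1. For uniform $k$, the covariance of $y=y(k)$ is a multiple of the identity on $\mathbb R^r$, with trace in $[1/4,1/2]$.

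Fix a small $a>0$. Two streams begin with all $N$ vectors $a\,y(k)$. Stream A continues with $N$ zeros and has $\mathrm{OPT}_1=0$. Stream B continues with all the vectors $y(k)$ and has $\mathrm{OPT}_1\le a^2N$.

Suppose the regret is at most $a^4N$ on both. Then $\mathbb E[\mathrm{Err}_A/a^2+\mathrm{Err}_B]\le3a^2N$. Fix random bits that attain this bound, and define $\tau$ by $\tau^6=3a^2$. Let $x$ be the code of $a\,y(k)$, which is the same in both streams. Let $x'$ be the code of $y(k)$ in the second half of B. There are matrices $W_A,W_B$ such that, over uniform $k$,
$$\mathbb E\|y-W_A^\top x\|^2\le\tau^6,\qquad \mathbb E\|W_B^\top x\|^2\le3\tau^6,\qquad \mathbb E\|y-W_B^\top x'\|^2\le\tau^6.\tag{3}$$
A tilde denotes centering, which preserves (3). Below, $o(1)$ tends to zero with $a$, uniformly in $M$ and $K$.

*Step 1: the early codes lie near a small subspace.* Centered codes have mean square at most $M$. They lie in the $r$-dimensional space of vectors whose blocks sum to zero. Restrict $W_B^\top$ to this space, and let $\Pi$ project onto the span of its right singular vectors with squared singular value at most $\tau^3/M$. The second inequality in (3) gives
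$$\mathbb E\|\tilde x-\Pi\tilde x\|^2\le3\tau^3M.$$

Also $\mathbb E\|W_B^\top\Pi\tilde x'\|^2\le\tau^3$. By the third inequality in (3), $\tilde y$ is within mean square $4\tau^3$ of a subspace of dimension at most $r-\operatorname{rank}\Pi$. Isotropy gives $\operatorname{rank}\Pi\le16\tau^3r$.

*Step 2: delete the coordinates of high leverage.* Write $\Pi=AA^\top$, where $A$ has orthonormal columns and rows $\alpha_i^\top$. For $J\subseteq[MK]$, let $A_J$ keep the rows in $J$, and let $C_J=\tau I+A_J^\top A_J$. Starting from $J=[MK]$, repeatedly delete any $i\in J$ with $\alpha_i^\top C_J^{-1}\alpha_i>\tau$.

Each deletion multiplies $\det C_J$ by $1-\alpha_i^\top C_J^{-1}\alpha_i<e^{-\tau}$. The eigenvalues of $C_J$ stay in $[\tau,1+\tau]$. So the number of deletions is at most
$$\operatorname{rank}\Pi\cdot\ln(1+1/\tau)/\tau\le16\tau r .$$

For the final $J$, put $\Gamma=A_JC_J^{-1}A_J^\top$. Then $0\preceq\Gamma\preceq I$ and $\Gamma_{ii}\le\tau$, so every column of $\Gamma$ has squared norm at most $\tau$. For any vector $u$,
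$$\|u-\Gamma u\|^2\le u^\top(I-\Gamma)u=\min_z\big(\|u-A_Jz\|^2+\tau\|z\|^2\big).$$
Taking $u=\tilde x_J$ and $z=A^\top\tilde x$ yields $\mathbb E\|\tilde x_J-\Gamma\tilde x_J\|^2\le4\tau M$.

*Step 3: $x_J$ has little entropy.* We use Fano's inequality in the following form. If $M$ symbols over alphabets of size at most $K+1$ can be guessed from some information with average error probability $o(1)$, then their entropy given that information is $o(1)B$.

Keep each 1 of $x_J$ independently with probability $p=\sqrt\tau$, obtaining $x^\circ$. Guessing zero in every block shows that $x^\circ$ has entropy $o(1)B$.

The estimate $\mathbb Ex_J+\Gamma(x^\circ/p-\mathbb Ex_J)$ of $x_J$ has mean square error at most $4\tau M+\tau M/p\le5pM$. Rounding its entries to $\{0,1\}$ leaves at most $20pM$ wrong blocks in expectation. So $x_J$ has entropy $o(1)B$ given $x^\circ$, and hence entropy $o(1)B$ in total.

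*Step 4: $x_J$ has nearly full entropy.* Let $\Pi'$ project onto the span of the at most $16\tau r$ rows of $W_A$ with deleted indices. The vector
$$\Pi'\,\mathbb Ey+(I-\Pi')W_A^\top x$$
is a function of $x_J$. By isotropy and (3), it is within mean square $8\tau+\tau^6$ of $y$.

Guess each $k_m$ from the nearest vertex in its block. A wrong guess requires squared error at least $1/(4M)$ in that block, so the average error probability is $o(1)$. Since $k$ has entropy $B$, the entropy of $x_J$ is at least $(1-o(1))B$.

Steps 3 and 4 contradict each other when $a$ is a small absolute constant. So the regret exceeds $a^4N$ on one of two streams of length $2N$. Lemma 3 completes the proof. ∎

**Remark.** The loss in [1] is $\sum_t\|y_t-W_t^\top x_t\|^2$, where $W_t$ is the ridge solution after step $t$. With $A_t$ the regularized Gram matrix of [1], the minimum of the ridge objective grows at step $t$ by
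$$\|y_t-W_t^\top x_t\|^2\big/\big(1-x_t^\top A_t^{-1}x_t\big).$$
Fix all parameters except $T$. The denominator is bounded away from zero, and [1] shows that $\sum_tx_t^\top A_t^{-1}x_t=O(\log T)$. Under the bounded-residual assumption of [1], that loss is therefore at least $\mathrm{Err}-O(\log T)$. Its worst-case regret is linear too.

### 5.4 Lower Bound for Every Decoder

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $M,K$ and all sufficiently large $T$. With at most $K^M\max\{1,c\log K\}$ codes and the table decoder, every encoder has regret at least $cT/M$ against $\mathrm{OPT}_2$ on some stream in dimension $2MK$.*

For large $K$ we need the following objects, constructed in Appendix A. Let $q=2^{24}$, $\delta=2^{-9}$, $n=4095\cdot4096^j$ with $j\ge1$, and $L=\delta n$. There are subspaces $U_0\supset U_1\supset\dots\supset U_L$ and $\Lambda\subset\Lambda^+$ of $\mathbb F_q^n$, and words $h_1,\dots,h_L$, with these properties. Products are coordinatewise.

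- **(P1)** Each $U_i$ has codimension 1 in $U_{i-1}$.
- **(P2)** For $u\in U_0$ we have $h_iu\in\Lambda^+$, and $h_iu\in\Lambda$ exactly when $u\in U_i$.
- **(P3)** Distinct words of $\Lambda^+$ agree in at most $n/2-L$ positions.

**Lemma 4.** *With probability at least $1-2^{-n/4}$, a uniform $f\in\mathbb F_q^n$ agrees with some word of $U_L$ in at least $n/2$ positions.*

*Proof of Theorem 3.* Call the vectors that share a code a *class*. A class of $\nu$ vectors has error
$$\frac1{2\nu}\sum_{y,y'}\|y-y'\|^2,\tag{4}$$
where the sum is over ordered pairs. By Lemma 3, one stream length suffices.

**Case 1: there are $N=K^M$ codes.** Let $e_k$ be the standard basis of $\mathbb R^K$. Put $u_1=0$ and $u_k=e_k$ for $k\ge2$, and define
$$z(a,k)=M^{-1/2}(a\,u_{k_1},e_{k_2},\dots,e_{k_M}).$$
Two streams begin with all $z(1/8,k)$. Stream A continues with $z(0,k)$ for every $k$ and has $\mathrm{OPT}_2=0$. Stream B continues with all $z(1,k)$ and has $\mathrm{OPT}_2\le N/(64M)$. Let $\omega N$ be the expected number of codes unused in the first half.

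The vectors of the first half are at squared distance at least $1/(64M)$ from each other. By (4), the regret on A is at least $\omega N/(128M)$.

In B, at least $N/2$ vectors $z(1,k)$ have $k_1\ne1$. Each is at squared distance at least $3/(4M)$ from every other vector. It contributes at least $3/(16M)$ to (4) unless it is alone in its class, which requires a previously unused code. The regret on B is therefore at least
$$\Big(\tfrac3{16}\big(\tfrac12-\omega\big)-\tfrac1{64}\Big)\frac NM .$$
Comparing $\omega$ with $1/4$ shows that one of the two regrets is at least $N/(512M)$.

**Case 2: $c\log K>1$.** For small $c$, this makes $K$ large. Take the largest admissible $n$ with $q^n\le K$, so that $L=\Omega(\log K)$. Let $\mathcal K=[\lfloor K/|\Lambda|\rfloor]\times[K]^{M-1}$. Let $\phi(w)\in\mathbb R^{qn}$ be the one-hot encoding of $w\in\mathbb F_q^n$, scaled to unit norm.

Draw $f$ uniformly. For $i=1,\dots,L$, phase $i$ presents, in lexicographic order, the vectors
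$$(M+1)^{-1/2}\big(\phi(w),e_{k_1},\dots,e_{k_M}\big),\qquad w\in h_if+\Lambda,\quad k\in\mathcal K .$$
The length is $T=L|\Lambda||\mathcal K|\ge LK^M/2$. For small $c$, the number $N'$ of codes is at most $\delta^2T/256$.

*The benchmark.* On the event of Lemma 4, write $f=u+f_0$, where $u\in U_L$ and $f_0$ vanishes on a set $A$ of $n/2$ positions. Then $h_if+\Lambda=h_if_0+\Lambda$. So every presented word agrees on $A$ with some $v\in\Lambda$.

Let $\phi_A(v)$ be $\phi(v)$ with the blocks outside $A$ set to zero. Up to the common scale, let the first codebook consist of the at most $K$ vectors $(\phi_A(v),e_{k_1})$, and let the others reproduce $e_{k_2},\dots,e_{k_M}$. The spread is at most 2, and each vector has error $1/(2(M+1))$. Off the event, replace $\phi_A$ by zero. This gives
$$\mathbb E_f\,\mathrm{OPT}_2\le\Big(\frac12+\frac\delta8\Big)\frac T{M+1}.\tag{5}$$

*Auxiliary vectors.* Fix the encoder's random bits. Replace each stream vector by the unit vector $\phi(w)\otimes e_k$, keeping its code. Squared distances grow by a factor of at most $M+1$. By (4), the new error satisfies $\mathrm{Err}'\le(M+1)\,\mathrm{Err}$.

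Let $\mathcal Y_i$ be the set of auxiliary vectors with $w\in h_if+\Lambda^+$ and $k\in\mathcal K$. It contains phase $i$, and by (P2) it depends only on $f\bmod U_0$. Put $\theta=(1-\delta)/2$. By (P3), distinct members of $\mathcal Y_i$ have inner product at most $\theta-\delta/2$.

Say that $y$ *fits* a vector $\sigma$ if $\langle y,\sigma\rangle>\sqrt\theta\,\|\sigma\|$. If $s\ge1$ members of $\mathcal Y_i$ fit $\sigma$, then their sum has squared norm greater than $s^2\theta$ and at most $s+s^2(\theta-\delta/2)$. Hence $s<2/\delta$.

*Few vectors fit an earlier class.* For each code used in a phase, record the sum of its class at the end of that phase. There are at most $T$ such *snapshots*. Call a vector *lucky* if it fits a snapshot from an earlier phase, and let $X$ count the lucky vectors.

The snapshots of phase $i'$ are determined by $f\bmod U_{i'}$. Given this coset and $i>i'$, properties (P1) and (P2) show that $h_if+\Lambda$ is uniform over $q^{i-i'}$ distinct cosets. A given member of $\mathcal Y_i$ therefore appears with probability at most $q^{i'-i}$. Summing over snapshots and later phases,
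$$\mathbb EX\le\frac{2T}{\delta(q-1)}\le\frac{\delta T}{16}.$$

*Class sums are short.* We claim that the sum $\sigma$ of a class with $\nu$ members, $\lambda$ of them lucky, satisfies
$$\|\sigma\|\le\nu\sqrt\theta+\sqrt\nu+\lambda.\tag{6}$$
Use induction on the phases. At the start of a phase, $\sigma$ is zero or a snapshot. Adding $b$ vectors of this phase that are not lucky gives squared norm at most
$$\|\sigma\|^2+2b\sqrt\theta\,\|\sigma\|+b^2\theta+b\le\big((\nu+b)\sqrt\theta+\lambda+\sqrt\nu\big)^2+b\le\big((\nu+b)\sqrt\theta+\lambda+\sqrt{\nu+b}\big)^2 .$$
Each lucky vector then adds at most 1 to the norm. This proves (6).

Since $\|\sigma\|\le\nu$, (6) gives $\|\sigma\|^2/\nu\le\theta\nu+2\sqrt\nu+2\lambda$. The error of the class is $\nu-\|\sigma\|^2/\nu$. Summing over classes and using Cauchy–Schwarz,
$$\mathbb E_f\,\mathrm{Err}'\ge(1-\theta)T-2\sqrt{N'T}-2\,\mathbb EX\ge\Big(\frac12+\frac\delta4\Big)T .$$
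Average over the random bits and compare with (5). Some fixed $f$ gives regret at least $\delta T/(8(M+1))$. ∎

### 5.5 Unbounded Codebooks and Longer Codes

When the spread is unbounded, changing one index can ruin a reconstruction. However, codebooks that remain this sensitive can place only a small share of their reconstructions near the unit ball. The next lemma makes this precise.

**Lemma 5.** *For every $W\in\mathbb R^{MK\times D}$ and $\alpha\ge2$, there is a set $\mathcal C$ of at most $1+K^M/\alpha$ vectors such that, whenever $\|y\|\le1$,*
$$\min_{z\in\mathcal C}\|y-z\|^2\le\min_x\|y-W^\top x\|^2+O\big(\log^2(\alpha M)/M\big).$$

**Theorem 4.** *With the table decoder, the following hold for all $D$, $T$ and streams.*

*(a) For $N\ge1$ and $\rho\in(0,1/2]$, an encoder with $N\log(2N)\,\rho^{-O(1)}$ codes has expected error within $\rho T$ of the best set of $N$ reconstruction vectors. In particular, $B+\log B+O(\log(1/\rho))$ bits give regret at most $\rho T$ against $\mathrm{OPT}_\infty$.*

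*(b) An encoder with $K^M$ codes has regret $O(T\log^2(2B)/M)$ against $\mathrm{OPT}_\infty$.*

*Proof.* (a) Sketch to dimension $d=\lceil\rho^{-2}\log(2N/\rho)\rceil$. Let $Z$ be a $\rho$-net of the unit ball with $|Z|\le(3/\rho)^d$, and run Algorithm 1 with costs $\min\{1,\|\bar y_t-z\|^2\}$. Give each selected candidate its own code. Use one further code, with reconstruction zero, for all steps of cost 1. Lemma 1 bounds the number of codes as claimed.

Map the benchmark's $N$ vectors by $G$, project them onto the unit ball, and round them to $Z$. The first map preserves squared errors in expectation. Projecting both $Gy_t$ and its reconstruction is a contraction, and rounding costs at most $2\rho$ per step. Lemma 1, followed by Lemma 2 with $\kappa=1$, gives excess error $O(\rho T)$. Rescale $\rho$ by a constant.

(b) We may assume $M\ge C'\log^2(2B)$ for a large constant $C'$, since otherwise the bound is trivial. Take $\rho=1/M$ and $\alpha=(2B)^C$. Choosing first $C$ and then $C'$ large gives $\alpha\le K^M$, and part (a) with $N=1+\lfloor K^M/\alpha\rfloor$ uses at most $K^M$ codes. Lemma 5 compares its benchmark with $\mathrm{OPT}_\infty$. ∎

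Fix $M$ and $\rho<c/M$. Theorem 3 shows that regret $\rho T$ requires $\log\log K-O(1)=\log B-\log M-O(1)$ extra bits. So part (a) is optimal up to an additive constant depending on $M$ and $\rho$.

## 6 CONCLUSION AND FUTURE WORK

At equal code length, the minimax regret of frozen codes against bounded additive quantizers is $\Theta(T/M)$. The additive decoder misses this by a factor of order $M$, and a checksum decoder attains it.

Three questions remain. The first is whether an efficient encoder, given an offline training routine, can approach the bound. The second is whether the logarithmic factor in Theorem 4(b) is needed. The third is how few sets of codebooks suffice. Our lower bounds concern long streams and decoders that see only the code. They do not cover systems that choose codebooks by a vector's position in the database.

## A ALGEBRAIC GEOMETRY CODES

For every prime power $p$ and $j\ge1$, the Garcia–Stichtenoth tower [17] gives a function field over $\mathbb F_{p^2}$ with genus $g\le p^j$ and more than $(p-1)p^j$ rational places. Take $p=4096$, so that $q=p^2$, $n=(p-1)p^j$ and $2g\le L$.

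Fix a rational place $P_\infty$ and $n$ others. Let $\mathcal L_a$ be the space of functions with no pole outside $P_\infty$ and pole order at most $a$ there. We use three standard facts [18].

1. A nonzero element of $\mathcal L_a$ has at most $a$ zeros. For $a<n$, we may therefore identify it with its word of $n$ values.
2. For $a\ge2g-1$, the Riemann–Roch theorem gives $\dim\mathcal L_a=a+1-g$. In particular, every integer $a\ge2g$ occurs as a pole order.
3. By the same theorem, $\mathcal L_a$ takes all possible values on any set of at most $a-2g+1$ of the $n$ places.

Set
$$\Lambda^+=\mathcal L_{n/2-L},\qquad\Lambda=\mathcal L_{n/2-2L},\qquad U_i=\mathcal L_{n/2-3L-i},$$
and choose $h_i\in\mathcal L_{L+i}$ of pole order exactly $L+i$. Then (P1) follows from fact 2 and (P3) from fact 1. Property (P2) holds because pole orders add.

## B PROOFS OF THE LEMMAS

### B.1 Proof of Lemma 1

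If $\eta>1$, then $T<H/\rho$ and the claim is immediate. Assume $\eta\le1$.

The candidates updated at step $t$ are those with $\ell_t(z)<r_t$, and their total weight is below 1. So every weight stays below 2, and the total weight grows by at most $\eta$ per step. Since $1+u\ge2^u$ on $[0,1]$, every $z$ satisfies
$$\eta\sum_t(r_t-\ell_t(z))_+\le\log(2|Z|).$$
Summing over $z\in Z^*$ gives $\sum_tr_t\le\sum_t\min_{z\in Z^*}\ell_t(z)+\rho T$.

The weights do not depend on the $\xi_z$. At step $t$, the probability that no candidate of cost at most $r_t$ is open is at most $e^{-1/\rho}\le\rho$. The expected final number of open candidates is at most $(1+\eta T)/\rho\le2H/\rho^2$, so the limit in step 2 is exceeded with probability at most $\rho$.

Each step thus passes with probability at most $2\rho$ and otherwise pays at most $r_t$. Open candidates stay open, which gives the bound on the number selected. ∎

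### B.2 Proof of Lemma 2

Let $\Delta=\bar Y\bar Y^\top-YY^\top$. Its entries are at most 2 in absolute value, and
$$|\Delta_{tt'}|\le|\langle Gy_t,Gy_{t'}\rangle-\langle y_t,y_{t'}\rangle|+(\|Gy_t\|-1)_++(\|Gy_{t'}\|-1)_+ .$$
Polarization and the chi-square tail bound give $\Pr(|\Delta_{tt'}|>u)\le Ce^{-cdu^2}$. Hence $(\mathbb E|\Delta_{tt'}|^p)^{1/p}=O(\sqrt{p/d})$ for $p\ge1$.

The difference of the two errors is $\operatorname{tr}\Delta-\operatorname{tr}(P\Delta)$, and $\mathbb E|\operatorname{tr}\Delta|=O(T/\sqrt d)$. Let the parts have sizes $\nu_s$, with diagonal blocks $\Delta_s$. For $p\ge2$, two applications of Hölder's inequality give
$$|\operatorname{tr}(P\Delta)|\le\sqrt\kappa\sum_s\|\Delta_s\|_F\le\sqrt\kappa\sum_s\nu_s^{1-2/p}\|\Delta_s\|_p\le\sqrt\kappa\;T^{1-2/p}S^{1/p}\|\Delta\|_p ,$$
where $\|\cdot\|_p$ is the entrywise norm. The right side does not depend on $P$, and $\mathbb E\|\Delta\|_p=O(T^{2/p}\sqrt{p/d})$. Take $p=2+\log S$. ∎

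### B.3 Proof of Lemma 3

Let $m=\lfloor T/T_0\rfloor$. Lengthen a short stream by repeating each vector $m$ times in a row and then appending a prefix of the short stream. The long stream's benchmark error is at most $m\,\mathrm{OPT}_R+T_0$.

An encoder for length $T$ yields one for length $T_0$: feed it $m$ copies of each vector and output one of the $m$ codes at random. Using the long run's final decoder shows that the new expected error is at most $1/m$ times the old one. So some long stream has regret at least $m\gamma T_0-T_0$, which exceeds $\gamma T/2$ for large $T$. ∎

### B.4 Proof of Lemma 4

For $A\subseteq[n]$, let $V_A$ be the subspace of words that agree on $A$ with some word of $U_L$. Let $X$ count the sets $A$ of size $n/2$ with $f\in V_A$. By fact 1, these subspaces all have the same dimension.

We have $V_A+V_{A'}=V_{A\cap A'}$. By fact 3, this space has codimension at most $(|A\cap A'|-n/2+5L)_+$. For independent uniform sets $A,A'$ of size $n/2$,
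$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,q^{\operatorname{codim}(V_A+V_{A'})}\le1+q^{5L-n/2}\,\mathbb E\,q^{|A\cap A'|}.$$

Expand $q^{|A\cap A'|}=\sum_{J\subseteq A}(q-1)^{|J|}\mathbf 1[J\subseteq A']$ and use $\Pr(J\subseteq A')\le2^{-|J|}$. This gives $\mathbb E\,q^{|A\cap A'|}\le(1+q/2)^{n/2}$. By Chebyshev's inequality,
$$\Pr(X=0)\le q^{5L}\big(\tfrac12+\tfrac1q\big)^{n/2}=2^{15n/64}\big(\tfrac12+\tfrac1q\big)^{n/2}\le2^{-n/4}.\qquad∎$$

### B.5 Proof of Lemma 5

Put
$$\beta=(10\alpha M)^{-8},\qquad b=\ln(1/\beta),\qquad j=\lceil\log_K(2\alpha M/\beta)\rceil=O(b),\qquad n=\lfloor M/j\rfloor .$$
If $n<2b$, then $M=O(b^2)$ and $\mathcal C=\{0\}$ suffices. Otherwise let $r=\lfloor\sqrt{n/(2b)}\rfloor$ and $\sigma=8/r$, so that $\sigma^2=O(b/n)$.

Split the codebooks into $n$ groups of at least $j$ each. For a uniform code, the group sums $X_1,\dots,X_n$ are independent, and $F=\sum_iX_i$ is the reconstruction.

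In each group, repeatedly remove a *cell*: a set of remaining index tuples that has probability at least $\beta$ and whose sums lie in a ball of radius $\sigma$. There are at most $1/\beta$ cells. Call the tuples left over *scattered*.

Let $d_i$ be $X_i$ minus the mean of its cell, or zero if its tuple is scattered. The $d_i$ are independent, have mean zero, and have norm at most $2\sigma$. The Hilbert-space Hoeffding inequality [19, Theorem 3.5] gives $\Pr(\|\sum_id_i\|>u)\le2\exp(-u^2/(8n\sigma^2))$. Take $u=\sigma\sqrt{8nb}$, which makes the right side $2\beta$.

Call a code *exceptional* if $\|F\|\le2$ and, in addition, either $\|\sum_id_i\|>u$ or at least $n/2$ of its tuples are scattered.

*Exceptional codes are rare.* Consider the groups whose probability of being scattered is at most $\sqrt\beta$. The chance that any of them is scattered is at most $M\sqrt\beta$. Condition on the set $J$ of scattered groups, assuming that it avoids these groups and that $|J|\ge n/2$. The $X_i$ remain independent. For $i\in J$, an independent copy $X_i'$ lies within $\sigma$ of $X_i$ with probability at most $\sqrt\beta$.

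Let $\psi_i(\xi)=\mathbb E[1-\cos\langle\xi,X_i-X_i'\rangle]\in[0,1]$, and let $\xi\sim N(0,\frac b{32}I)$. With $F'$ an independent copy of $F$,
$$\Pr(\|F\|\le2)^2\le e^{b/4}\,\mathbb E\,e^{-b\|F-F'\|^2/64}=e^{b/4}\,\mathbb E_\xi\prod_i\big(1-\psi_i(\xi)\big)\le e^{b/4}\,\mathbb E_\xi\,e^{-\sum_{i\in J}\psi_i(\xi)}.$$

Since $r$ is an integer, $\psi_i(r\xi)\le r^2\psi_i(\xi)$. Together with $|J|\ge r^2b$, this gives $\sum_{i\in J}\psi_i(\xi)\ge b\operatorname*{avg}_{i\in J}\psi_i(r\xi)$. By convexity, $e^{-bs}\le1-s+\beta$ on $[0,1]$. So the last expectation is at most
$$\beta+\operatorname*{avg}_{i\in J}\ \mathbb E\,e^{-br^2\|X_i-X_i'\|^2/64}\le\beta+\sqrt\beta+\beta .$$
Thus the conditional probability of $\|F\|\le2$ is at most $2\beta^{1/8}$. The fraction of exceptional codes is at most $2\beta+M\sqrt\beta+2\beta^{1/8}\le1/(2\alpha)$.

*The set $\mathcal C$.* Include zero and the reconstructions of all exceptional codes. Also include $F-d_i$ for every code and every group $i$ in which that code is not scattered. Such a vector is determined by $i$, a cell, and the indices outside group $i$. There are therefore at most $nK^{M-j}/\beta\le K^M/(2\alpha)$ of them.

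Given $y$, let $F$ be its best reconstruction. If $\|y-F\|\ge1$, use zero. Otherwise $\|F\|\le2$. If the code is exceptional, use $F$. If it is not, average over the more than $n/2$ groups in which it is not scattered:
$$\operatorname*{avg}_i\|y-F+d_i\|^2\le\|y-F\|^2+\frac{4u}n+4\sigma^2=\|y-F\|^2+O(b/n).$$
Finally, $b/n=O(b^2/M)=O(\log^2(\alpha M)/M)$. ∎
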